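\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newenvironment{restated}[1]{\par\medskip\noindent\textbf{#1.}\ \itshape}{\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\eps}{\epsilon}
\newcommand{\up}{\overline}
\newcommand{\lo}{\underline}
\DeclareMathOperator{\sgn}{sgn}

\title{Deriving Differential Equations From Causal Axioms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal analyses of continuous-time systems usually begin by assuming a differential equation. We show that the equation can be derived. We work with the generalized structural-equations models (GSEMs) of Peters and Halpern, for finitely many real quantities that vary in time, and impose six axioms, none of which mentions derivatives. We prove that (1) a GSEM satisfies the axioms if and only if, after a change of scale in each quantity, its outcomes are exactly the solutions of a system of well-posed, possibly discontinuous, ordinary differential equations; (2) the scales are unique up to absolutely continuous changes wherever the quantities can move; and (3) if each quantity can be pushed in both directions, and differences in its initial value are distorted by only a bounded factor, then the equations can be taken to be classical. The interventions are essential: there are continuous deterministic dynamical systems that are not the behavior of any such causal model, in any coordinates.
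\end{abstract}

\section{Introduction}\label{sec:intro}

A modeler who wants to predict the effect of an action typically writes down one equation for each quantity of interest, and represents the action by overriding some of the equations. It is natural to ask how much is being assumed when we do this. For finitely many variables with finite ranges, the answer is known. Galles and Pearl [1998] and Halpern [2000] identified a few axioms that the outcomes of interventions satisfy in \emph{structural-equations models} (SEMs). Peters and Halpern [2021] introduced \emph{generalized SEMs} (GSEMs), which are simply tables of interventions and their outcomes. They showed that a finite GSEM that allows all interventions comes from structural equations exactly when it satisfies Halpern's axioms. In the finite case, then, accepting the axioms is the same as accepting the equations.

The main reason for introducing GSEMs, however, was continuous time, where differential equations take the place of structural equations. Here Peters and Halpern give one direction: a system of ordinary differential equations (ODEs) determines a GSEM. Which GSEMs arise in this way? Are there well-behaved causal processes in continuous time that no differential equation describes?

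At first sight there are many. Let $\sigma$ be an increasing homeomorphism of $\R$ that is \emph{singular}, that is, whose derivative is $0$ almost everywhere. Consider a quantity $X$ that moves so that $\sigma(X)$ increases at unit rate. Its behavior is continuous, deterministic, and memoryless. It always increases, yet its velocity is almost always $0$. Of course, here we have just chosen a bad scale; we should have measured $\sigma(X)$. But now add a dial $Y$, such that $X$ increases at unit rate under one setting of the dial and $\sigma(X)$ increases at unit rate under another. Each setting calls for its own scale, and no scale works for both (Example~\ref{ex:singular}). In general there is a continuum of settings, and they can vary over time.

We show that this obstacle is removed by a simple causal requirement: \emph{changing an intervention slightly, or for a short total time, changes its effect only slightly}. We combine this with three of Halpern's axioms, and with the requirements that quantities neither jump spontaneously nor have hidden memory. Our main result (Theorem~\ref{thm:main}) says that a GSEM satisfies these six axioms if and only if each quantity can be rescaled so that the outcomes of every allowed intervention are exactly the solutions of a single system of well-posed ODEs. The axioms are unaffected by arbitrary continuous changes of scale, so they contain no differentiability assumption, even implicitly. As in Hilbert's fifth problem [Montgomery and Zippin 1955], the differentiable structure has to be constructed.

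The idea is to measure distance by time. Each setting of the other quantities gives a measure on the values of $X$, namely, the time that $X$ takes to cross them. Suppose that two of these measures disagreed about which sets are negligible. An experimenter could then use the second setting to skip a set of values that the first crosses slowly, or to make $X$ cross it twice. This would be a large effect produced in an arbitrarily short total time. So the measures are compatible, and we use this to build one scale in which all speeds are locally bounded. It remains to show that the resulting equation holds when the other quantities vary, and that it has no solutions besides the outcomes of the model.

The equations that we obtain may have discontinuous right-hand sides, and must be read with a convention like the one used for dry friction. We show by example that neither feature can be avoided. Both disappear under a further condition, again free of derivatives (Theorem~\ref{thm:classical}); we then recover classical ODEs, with continuously differentiable solutions.

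The remainder of the paper proceeds as follows. Section~\ref{sec:review} recalls GSEMs, and Section~\ref{sec:axioms} presents the axioms. Section~\ref{sec:odes} states the representation theorems, and Section~\ref{sec:limits} examines their hypotheses and conclusions through examples. Section~\ref{sec:related} discusses related work. Proofs not given in the main text are in the appendix.

\section{GSEMs: a review}\label{sec:review}

We follow Peters and Halpern [2021]. A \emph{signature} lists a set of exogenous variables, a set of endogenous variables, a range for each variable, and a set of \emph{allowed interventions}. Any of these may be infinite. A \emph{context} assigns values to the exogenous variables, and an intervention assigns values to some of the endogenous ones. A \emph{GSEM} $M$ gives, for each context $\cc$ and allowed intervention $I$, a set $M(\cc,I)$ of assignments to the endogenous variables, called \emph{outcomes}. The only constraint is \emph{effectiveness}: each outcome in $M(\cc,I)$ agrees with $I$.

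The outcomes of a SEM have three further properties, which are Halpern's [2000] axioms D3, D5, and D9. \emph{Composition} says that an outcome remains an outcome if we also set some variables to the values that they have in it. \emph{Reversibility} says, roughly, that an outcome of two interventions is an outcome of their common part. The third says that an intervention on all variables but one has a unique outcome. These are the properties behind the finite representation theorem [Peters and Halpern 2021, Theorem 3.4]. We use them with sets of time-indexed variables in place of single variables.

\section{Continuous-time causal models}\label{sec:axioms}

\subsection{Variables and interventions}

Fix real-valued \emph{dynamical variables} $X_1,\dots,X_n$. The exogenous variables are the initial values $X_i^0$, and the endogenous variables are the $X_i^t$ with $t>0$. We identify an outcome in context $\cc\in\R^n$ with a function $\xx=(x_1,\dots,x_n)$ on $[0,\infty)$ such that $\xx(0)=\cc$. We write $\xx_{-i}$ for $\xx$ without its $i$th component.

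A \emph{path} is a function from $[0,\infty)$ to a Euclidean space that has finitely many discontinuities, with finite one-sided limits at each. A \emph{schedule} is a tuple $A=(A_1,\dots,A_n)$, where each $A_i$ is a finite union of subintervals of $(0,\infty)$; points and unbounded intervals are permitted. Inclusions and intersections of schedules are taken componentwise. The allowed interventions have the form $A\gets\ww$, where $A$ is a schedule and $\ww$ is a path. This intervention sets $X_i^t$ to $w_i(t)$ for all $t\in A_i$. These include the point and interval interventions of Peters and Halpern. We permit the values to vary because composition requires holding a variable to its actual trajectory. A \emph{continuous-time GSEM} is a GSEM with this signature.

The variable $X_i$ is \emph{free} on a set of times that is disjoint from $A_i$. An intervention is \emph{solo} for $X_i$ if $A_j=(0,\infty)$ for all $j\ne i$.

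\subsection{The axioms}

\begin{description}
\item[CT1 (no spontaneous jumps).] Every outcome $\xx$ is a path. If $X_i$ is free at $t>0$, then $x_i$ is left-continuous at $t$. If $X_i$ is free on $(a,b)$, then $x_i$ is right-continuous at $a$.
\item[CT2 (composition).] If $\xx\in M(\cc,A\gets\xx)$ and $A\subseteq A'$, then $\xx\in M(\cc,A'\gets\xx)$.
\item[CT3 (reversibility).] If $\xx$ is in both $M(\cc,A\gets\xx)$ and $M(\cc,A'\gets\xx)$, then $\xx\in M(\cc,(A\cap A')\gets\xx)$.
\item[CT4 (unique solo outcomes).] Each solo intervention has exactly one outcome in each context.
\item[CT5 (no hidden memory or clock).] Let $\xx$ and $\xx'$ be outcomes, in any contexts, of solo interventions for $X_i$ that leave $X_i$ free on $(a,a+\tau)$ and $(a',a'+\tau)$, respectively. If $x_i(a)=x'_i(a')$ and $\xx_{-i}(a+r)=\xx'_{-i}(a'+r)$ for $0\le r<\tau$, then $x_i(a+r)=x'_i(a'+r)$ for $0\le r<\tau$.
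\end{description}

The last axiom needs some notation. An \emph{input} is a path in $\R^{n-1}$; we identify a point of $\R^{n-1}$ with the corresponding constant input. Suppose that $X_i$ starts at $x$ and is always free, while the other variables start at $u(0)$ and are made to follow the input $u$. By CT4, this determines the value of $X_i^t$. We denote it $\Phi_i(x,u,t)$, and call $\Phi_i(x,u,\cdot)$ the \emph{response} to $u$. For inputs, we write $u_k\to u$ if, on each bounded time interval, the $u_k$ are uniformly bounded and converge to $u$ in measure. That is, for each $\eps>0$, the total time in the interval during which $|u_k-u|>\eps$ tends to $0$.

\begin{description}
\item[CT6 (robustness).] If $x_k\to x$ and $u_k\to u$, then $\Phi_i(x_k,u_k,t)\to\Phi_i(x,u,t)$ for all $i$ and $t$.
\end{description}

Note that CT4--CT6 concern only solo interventions. Other interventions may have many outcomes, or none, just as they may in a SEM with feedback.

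A \emph{rescaling} is a tuple $h=(h_1,\dots,h_n)$ of increasing homeomorphisms of $\R$. Replacing each value $x$ of each $X_i^t$ by $h_i(x)$, in contexts, interventions, and outcomes, turns $M$ into a GSEM $M^h$. It describes the same system in different units. Clearly $M$ satisfies each of CT1--CT6 if and only if $M^h$ does.

\section{Ordinary differential equations}\label{sec:odes}

\subsection{The GSEM of a system of equations}

Let $f:\R\times\R^{n-1}\to\R$ be Borel measurable and bounded on bounded sets. Define
\[
\lo f(x,u)=\sup_{\delta>0}\ \inf_{|u'-u|<\delta}f(x,u'),\qquad
\up f(x,u)=\inf_{\delta>0}\ \sup_{|u'-u|<\delta}f(x,u').
\]
A \emph{solution} of $\dot y=f(y,u)$ with input $u$, on an interval of time, is a locally absolutely continuous function $y$ such that
\begin{equation}\label{eq:solution}
\lo f(y(t),u(t))\le\dot y(t)\le\up f(y(t),u(t))\quad\text{for almost all }t.
\end{equation}
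Solutions are locally Lipschitz. If $f$ is continuous in its second argument, then \eqref{eq:solution} just says that $\dot y=f(y,u)$ almost everywhere. If $f$ is continuous, we get classical solutions between the discontinuities of $u$. In general, \eqref{eq:solution} permits any velocity between those produced by arbitrarily close values of the input. This is a version of the standard convention for discontinuous equations [Filippov 1988]; here only the input is perturbed, and null sets are not discarded.

The equation is \emph{well posed} if
\begin{description}
\item[WP1.] for every $x$ and every input $u$, there is a solution on $[0,\infty)$ with $y(0)=x$, and every solution on an interval $[0,T]$ with $y(0)=x$ is a restriction of it; and
\item[WP2.] the value of this solution at each time is continuous in $(x,u)$, in the sense of CT6.
\end{description}
We record a standard fact.

\begin{proposition}\label{prop:continuous}
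If $f$ is continuous, then WP1 implies WP2.
\end{proposition}

In particular, an equation with a Lipschitz right-hand side is well posed.

Now consider a system $\dot x_i=f_i(x_i,\xx_{-i})$, $i=1,\dots,n$. Its GSEM $M_f$ is defined by taking $M_f(\cc,A\gets\ww)$ to consist of all paths $\xx$ with $\xx(0)=\cc$ such that, for each $i$,
\begin{description}
\item[O1.] $x_i=w_i$ on $A_i$;
\item[O2.] $x_i$ is left-continuous at each $t>0$ at which $X_i$ is free; and
\item[O3.] if $X_i$ is free on $(a,b)$, then on $[a,b)$, $x_i$ is a solution of the $i$th equation with input $\xx_{-i}$.
\end{description}
For continuous $f$ and piecewise-constant interventions, these are the conditions ODE1, ODE2, and ODE3$'$ of Peters and Halpern [2021]. The only difference is that we require outcomes to have finite one-sided limits.

\subsection{The representation theorem}

We can now state our main result.

\begin{theorem}\label{thm:main}
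A continuous-time GSEM $M$ satisfies CT1--CT6 if and only if there are a rescaling $h$ and well-posed equations $\dot x_i=f_i(x_i,\xx_{-i})$, $i=1,\dots,n$, such that $M^h=M_f$. The equations can be chosen so that $\dot x_i=f_i(x_i,\xx_{-i})$ holds almost everywhere on each interval on which $X_i$ is free and $\xx_{-i}$ is constant.
\end{theorem}

The conclusion is an equality of models. The same $h$ and $f$ serve for all contexts and interventions; every outcome is a solution, and every solution is an outcome. Well-posedness applies to the equations one at a time. The coupled system is uniquely solvable under an intervention exactly when $M$ has a unique outcome for it.

The rescaling is not arbitrary. Call a value $x$ of $X_i$ \emph{movable} if $\Phi_i(x,v,1)\ne x$ for some constant input $v$. By CT6, the movable values form an open set.

\begin{theorem}\label{thm:unique}
Suppose that $f$ and $f'$ are systems of well-posed equations and $(M_f)^h=M_{f'}$. Then $h_i$ is locally absolutely continuous on the set of movable values of $X_i$, and $h_i^{-1}$ is locally absolutely continuous on the image of that set.
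\end{theorem}

Thus, the outcomes of interventions determine which sets of movable values are null, even if we start with only an ordinal scale for each quantity.

\subsection{Classical equations}

Say that $X_i$ is \emph{steerable} if, for every $x$, there are constant inputs $p$ and $q$ with $\Phi_i(x,p,1)>x>\Phi_i(x,q,1)$. Say that it is \emph{inert} if all its responses are constant. The charge and current in an LC circuit are steerable, and fixed parameters are inert. Say that $M$ has \emph{bounded distortion} if, for each $i$ and $R$, there is a $C$ such that
\[
C^{-1}|x-x'|\le|\Phi_i(x,u,t)-\Phi_i(x',u,t)|\le C|x-x'|
\]
whenever $t\le R$ and the input and both responses are bounded by $R$ on $[0,t]$. This condition says nothing about how fast anything moves, and $C$ need not approach $1$ for short times.

\begin{theorem}\label{thm:classical}
Suppose that $M$ satisfies CT1--CT6 and that each dynamical variable is steerable or inert. The following are equivalent.
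\begin{enumerate}
\item[(a)] Some rescaling of $M$ has bounded distortion.
\item[(b)] Some rescaling of $M$ is $M_f$, where each $f_i$ is continuous, and is Lipschitz in $x_i$ on each bounded set.
\end{enumerate}
\end{theorem}

In case (b), the outcomes of the empty intervention are continuously differentiable and satisfy the equations at every instant.

\section{The limits of the representation theorem}\label{sec:limits}

In the next three examples there are two dynamical variables, $X$ and $Y$, and $Y$ is inert. We describe only the responses of $X$. By Lemma~\ref{lem:reduction}, these determine a GSEM satisfying CT1--CT5. We first show that it would not suffice to require robustness to changes in the \emph{values} of an intervention.

\begin{example}\label{ex:singular}
Fix an increasing homeomorphism $\sigma$ of $\R$. While $Y>1$, let $X$ increase at rate $Y-1$. While $Y<-1$, let $\sigma(X)$ increase at rate $-1-Y$. Otherwise, let $X$ stay where it is. Given an input $u$, each bounded time interval can be cut into finitely many pieces, inside each of which either $u>-1/2$ throughout or $u<1/2$ throughout. Only one of the two laws of motion operates in each piece, so the response is well defined. The same pieces work for all inputs within $1/2$ of $u$, so CT6 holds for uniformly convergent inputs.

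Now take $\sigma$ to be singular, so that there is a null set $E$ such that $\sigma(\R\setminus E)$ is null. Suppose that rescaling $X$ by $h$ made all responses to $Y=2$ and $Y=-2$ locally absolutely continuous. Then both $h$ and $h\circ\sigma^{-1}$ would take null sets to null sets. Hence $h(E)$ and $h(\R\setminus E)$ would both be null, which is impossible.
\end{example}

The right-hand sides in Theorem~\ref{thm:main} cannot always be made continuous.

\begin{example}\label{ex:rough}
In Example~\ref{ex:singular}, instead let $\sigma$ be Lipschitz, with derivative $1$ on a set $E$ and $2$ on its complement (almost everywhere), where both sets meet every interval in positive measure. Now CT6 holds. Indeed, suppose that $u_k\to u$. On a piece where $u>-1/2$, the second law changes $X$ by at most $\int\max(-1-u_k,0)$, which tends to $0$. On a piece where $u<1/2$, the first law changes $\sigma(X)$ by at most $2\int\max(u_k-1,0)$, which also tends to $0$.

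Consider the ratio of the times that $X$ takes to cross an interval when $Y=-2$ and when $Y=2$. Every neighborhood of every point contains intervals for which the ratio is close to $1$ and intervals for which it is close to $2$. This remains true after any rescaling. But for a well-posed equation with a continuous right-hand side, both speeds would be continuous and positive, so the ratio would converge as the intervals shrink to a point.
\end{example}

Nor can we dispense with the convention \eqref{eq:solution}.

\begin{example}\label{ex:sliding}
Let $X$ pursue $Y$ at unit speed: $\dot y=\sgn(u-y)$. Let $y$ and $y'$ be solutions with inputs $u$ and $u'$. At almost every time when $y-y'>\eps\ge|u-u'|$, we have $\dot y\le\dot y'$. So
\[
|y(t)-y'(t)|\le\max(\eps,|y(0)-y'(0)|)+2\,\mathrm{Leb}\{s\le t:|u(s)-u'(s)|>\eps\}.
\]
This gives uniqueness and WP2. Solutions clearly exist for piecewise-constant inputs. For other inputs, they are obtained by uniform approximation, using the same estimate. Hence the equation is well posed, and its GSEM satisfies CT1--CT6.

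If $Y$ is moved slowly, then $X$ moves with it. Thus, both $X=Y=t/3$ and $X=Y=2t/3$ are outcomes with $X$ free. They pass through the same states, one twice as fast as the other. So in no scale are they both absolutely continuous solutions of an equation that prescribes a single velocity for $X$ in each state.
\end{example}

Finally, one might suspect that continuity and determinism alone already give a differential equation in suitable coordinates. They do not. A \emph{flow} on $\R^n$ is a continuous action of the group $\R$ on $\R^n$.

\begin{theorem}\label{thm:wild}
There is a flow on $\R^4$ such that no homeomorphism of $\R^4$ carries its forward trajectories to outcomes of the empty intervention in a GSEM satisfying CT1--CT6.
\end{theorem}

So the assumption that a system consists of real quantities that can be manipulated separately restricts what the system can do when it is left alone.

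\section{Related modeling techniques}\label{sec:related}

\subsection{Causal models}

The closest precedent for Theorem~\ref{thm:main} is the finite representation theorem of Peters and Halpern [2021]. There, the equation for a variable can be read directly from the interventions on all the other variables. The same step here yields only the maps $\Phi_i$ from trajectories to trajectories. Rubenstein et al.\ [2018] use such maps to pass from ODEs to their \emph{dynamic structural causal models}, and our Lemma~\ref{lem:reduction} is an adaptation of these two arguments. What is new is the step from the maps $\Phi_i$ to differential equations.

Halpern and Peters [2022] give sound and complete axiomatizations of the finitary causal formulas valid in several classes of GSEMs. Our axioms are conditions on models rather than formulas of that language, and our conclusion concerns the entire model. Ibeling and Icard [2019] prove a different equivalence, between computable SEMs with infinitely many variables and simulation programs. A substantial literature starts with differential equations and derives causal models of their equilibria or trajectories [Mooij et al.\ 2013; Blom et al.\ 2019; Boeken and Mooij 2026]. We are not aware of an earlier result in the opposite direction that does not assume differentiability.

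\subsection{Axiomatic systems theory}

The maps $\Phi_i$ are control systems in the abstract sense of Kalman et al.\ [1969], who derive a differential equation under the assumption that trajectories are continuously differentiable. \v{C}elikovsk\'y [1995] studies topological equivalence of control systems defined without reference to equations. Chewning [1974] constructed a flow on $\R^4$ that is not equivalent to a differential system, by writing $\R^4$ as the product of a nonmanifold and a line. We borrow that idea for Theorem~\ref{thm:wild}.

For a single scalar equation with no input, describing the motion by its crossing times is classical; see Binding [1979] and Bressan et al.\ [2020], who also allow the crossing-time measure to have a singular part. Our problem is to treat a continuum of such motions in one scale, together with arbitrary variation of the input.

\section{Conclusion}\label{sec:conclusion}

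GSEMs make it possible to describe a causal system without committing to a mechanism, and so to ask which mechanisms are forced by general principles. For finitely many variables, Halpern's axioms force structural equations. We have shown that for finitely many real quantities in continuous time, the same axioms, together with continuity, absence of memory, and robustness, force differential equations. Our results concern deterministic mechanisms. We do not know whether there are comparable characterizations of stochastic differential equations or of hybrid automata.

\appendix

\section{Proofs}\label{app:proofs}

Throughout, $d=n-1$, a \emph{ball} is an open ball in $\R^d$, and $u^s$ is the shifted input $t\mapsto u(s+t)$. We use the Lebesgue differentiation theorem, the Vitali covering theorem, and the change-of-variables formula
\begin{equation}\label{eq:cov}
\int_{y(s)}^{y(t)}q(x)\,dx=\int_s^t q(y(r))\,\dot y(r)\,dr,
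\end{equation}
which holds for Lipschitz $y$ and bounded Borel $q$ [Serrin and Varberg 1969]. If $y$ is monotone, it extends to all Borel $q$ with values in $[0,\infty]$, by monotone convergence.

\subsection{Reduction to one variable}

A \emph{mechanism} is a real-valued function $\Phi(x,u,t)$ of an initial value, an input, and a time $t\ge0$, such that $\Phi(x,u,t)$ is continuous in $t$, depends on $u$ only through its restriction to $[0,t)$, and satisfies
\begin{equation}\label{eq:cocycle}
\Phi(x,u,0)=x,\qquad \Phi(x,u,s+t)=\Phi(\Phi(x,u,s),u^s,t).
\end{equation}
It is \emph{robust} if it has the continuity property in CT6. Given mechanisms $\Phi_1,\dots,\Phi_n$, define the GSEM $M_\Phi$ just as we defined $M_f$, replacing O3 by the following: if $X_i$ is free on $(a,b)$, then
\begin{equation}\label{eq:follow}
x_i(t)=\Phi_i(x_i(a),\xx_{-i}^a,t-a)\quad\text{for }a\le t<b.
\end{equation}

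\begin{lemma}\label{lem:reduction}
$M$ satisfies CT1--CT5 if and only if $M=M_\Phi$ for some mechanisms $\Phi_1,\dots,\Phi_n$. These are then the response functions of $M$, so CT6 holds if and only if they are robust.
\end{lemma}

\begin{proof}
CT1, CT2, and CT5 are immediate for $M_\Phi$. For CT4, conditions O1, O2, and \eqref{eq:follow} determine $x_i$ one piece at a time, from left to right. The result is a path, and by \eqref{eq:cocycle} it satisfies \eqref{eq:follow} on all free intervals. For CT3, O1 and O2 are clear. An interval $(a,b)$ that avoids $A_i\cap A_i'$ can be cut at finitely many points into open intervals, each of which avoids $A_i$ or $A_i'$. Equation \eqref{eq:follow} holds on each of these, and $x_i$ is left-continuous at the cut points. So, by \eqref{eq:cocycle}, it holds on $[a,b)$.

Conversely, suppose that $M$ satisfies CT1--CT5. Its response functions $\Phi_i$ are continuous in $t$ by CT1. Taking $a=a'=0$ in CT5 shows that they depend only on past inputs, and taking $a=s$, $a'=0$ gives \eqref{eq:cocycle}. By CT1 and CT5, the outcome of a solo intervention satisfies O1, O2, and \eqref{eq:follow}. Since both models satisfy CT4, $M$ and $M_\Phi$ agree on solo interventions.

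Given a schedule $A$, let $A^{(i)}$ have $i$th component $A_i$ and all other components $(0,\infty)$. Then $A=\bigcap_iA^{(i)}$. By CT2 and CT3, in either model, a path $\xx$ is an outcome of $A\gets\xx$ if and only if it is an outcome of each of the solo interventions $A^{(i)}\gets\xx$. Hence $M=M_\Phi$.
\end{proof}

In the next three subsections, we fix a robust mechanism $\Phi$. We show that after a change of scale, its responses are exactly the solutions of an equation.

\subsection{Constructing the scale}

\begin{lemma}\label{lem:basic}\leavevmode
\begin{enumerate}
\item[(a)] $\Phi(x,u,t)$ is nondecreasing in $x$.
\item[(b)] If $x_k\to x$, $t_k\to0$, and the $u_k$ are uniformly bounded on $[0,t_k]$, then $\Phi(x_k,u_k,t_k)\to x$.
\item[(c)] If $x_k\to x$, $u_k\to u$, and $t_k\to t$, then $\Phi(x_k,u_k,t_k)\to\Phi(x,u,t)$. Hence the responses converge uniformly on bounded time intervals.
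\end{enumerate}
\end{lemma}

\begin{proof}
(a) Two responses to $u$ that change order must meet, and by \eqref{eq:cocycle} they coincide from then on.

(b) Suppose that $\Phi(x_k,u_k,t_k)\ge x+\eps$ along a subsequence. Let $w_k$ be $u_k$ on $[0,t_k)$ and $0$ afterwards, so that $w_k\to0$. For $\delta>t_k$, part (a) gives $\Phi(x_k,w_k,\delta)\ge\Phi(x+\eps,0,\delta-t_k)$. Letting $k\to\infty$ and then $\delta\to0$ gives $x\ge x+\eps$, a contradiction. The lower bound is symmetric.

(c) Let $z=\Phi(x,u,t)$, so that $\Phi(x_k,u_k,t)\to z$. For indices with $t_k\ge t$, apply (b) starting at time $t$. Now suppose that $t_k<t$ and $\Phi(x_k,u_k,t_k)\ge z+\eps$ along a subsequence. Then $\Phi(x_k,u_k,t)\ge\Phi(z+\eps,u_k^{t_k},t-t_k)$, which tends to $z+\eps$ by (b). This is a contradiction, and again the lower bound is symmetric.
\end{proof}

For a constant input $v$, write $\varphi_v^t(x)=\Phi(x,v,t)$. Call $(x,v)$ \emph{rising} if $\varphi_v^t(x)>x$ for all $t>0$, \emph{falling} if $\varphi_v^t(x)<x$ for all $t>0$, and \emph{resting} if $\varphi_v^t(x)=x$ for all $t$.

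Every pair is of one of these three kinds. For if $(x,v)$ is neither rising nor falling, then $\varphi_v^s(x)=x$ for some $s>0$, so the orbit of $x$ is periodic. Let $z$ be its largest point. By Lemma~\ref{lem:basic}(a), $\varphi_v^{r+t}(z)\le\varphi_v^r(z)$ for all $r,t\ge0$. So the orbit is both nonincreasing and periodic, and hence constant.

Let $P$ and $D$ be the sets of rising and falling pairs. They are open, since membership is decided by the sign of $\varphi_v^1(x)-x$. Let $P_v=\{x:(x,v)\in P\}$, define $D_v$ similarly, and let $O_v=P_v\cup D_v$. By Lemma~\ref{lem:basic}(a),
\begin{equation}\label{eq:barrier}
\text{if $x\le z$ and $z\notin P_v$, then $\varphi_v^t(x)\le z$ for all $t$,}
\end{equation}
and symmetrically for $D_v$.

Suppose that $[a,b]\subseteq P_v$. The orbit of $a$ is nondecreasing, and it is strictly increasing while it is in $P_v$. It must pass $b$, since otherwise it would converge to a resting point in $[a,b]$. So it visits each point of $[a,b]$ exactly once. Let $\mu_v([a,b])$ be the time at which it visits $b$. For $[a,b]\subseteq D_v$, let $\mu_v([a,b])$ be the time taken to go from $b$ to $a$. These crossing times are additive, positive, and continuous in the endpoints. They therefore define an atomless Borel measure $\mu_v$ on $O_v$ that is finite on compact sets and positive on intervals.

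The following lemma is the key use of robustness.

\begin{lemma}\label{lem:key}
Let $J\subseteq O_v$ be a compact interval, let $K\subseteq\R^d$ be bounded, and let $\eps>0$. There is a $\delta>0$ such that, for all nonoverlapping compact intervals $J_1,\dots,J_r\subseteq J$ and all $v_1,\dots,v_r\in K$ with $J_l\subseteq O_{v_l}$,
\[
\sum_l\mu_{v_l}(J_l)<\delta\quad\text{implies}\quad\sum_l\mu_v(J_l)<\eps.
\]
\end{lemma}

\begin{proof}
By symmetry, we can assume that $J=[a,b]\subseteq P_v$. Let $L=\mu_v(J)$. If the lemma fails, there is a sequence of families with $\delta_k=\sum_l\mu_{v_l}(J_l)\to0$ and $\eps_k=\sum_l\mu_v(J_l)\ge\eps$. Discard at most half of the $\mu_v$-measure of each family and pass to a subsequence. We can then assume that $\eps_k\to\eps'\in(0,L]$, and that either $J_l\subseteq P_{v_l}$ for all intervals of all the families, or $J_l\subseteq D_{v_l}$ for all of them.

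We use the $k$th family to define an input $u_k$ that takes $a$ to $b$. In the first case, use $v_l$ while crossing $J_l$, and $v$ at all other times. The response is at $b$ at time $L-\eps_k+\delta_k$. In the second case, use $v$, except that on first reaching the top of $J_l$, switch to $v_l$ until the response has returned to the bottom of $J_l$. The response is at $b$ at time $L+\eps_k+\delta_k$.

In both cases, $u_k$ differs from $v$ for total time at most $\delta_k$, so $u_k\to v$. By Lemma~\ref{lem:basic}(c), either $\varphi_v^{L-\eps'}(a)=b$ or $\varphi_v^{L+\eps'}(a)=b$. But the orbit of $a$ visits $b$ only at time $L$.
\end{proof}

Taking $K=\{v'\}$ shows that $\mu_v$ is absolutely continuous with respect to $\mu_{v'}$ on $O_v\cap O_{v'}$. By symmetry, the two measures are \emph{equivalent} there; that is, they have the same null sets. Let $Q=\mathbb{Q}^d$.

\begin{lemma}\label{lem:scale}
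After a change of scale, $\mu_v$ is equivalent to Lebesgue measure on $O_v$ for each $v\in Q$, and the densities $dx/d\mu_v$ can be chosen to be uniformly bounded as $(x,v)$ ranges over any bounded set.
\end{lemma}

\begin{proof}
Let $O=\bigcup_{v\in Q}O_v$. Choose a finite measure $\lambda$ on $\R$ that is a sum of one measure equivalent to each $\mu_v$, $v\in Q$, and one equivalent to Lebesgue measure on $\R\setminus O$. Then $\lambda$ is atomless and positive on intervals. It is thus Lebesgue measure in some coordinate, so the differentiation and covering theorems apply to it. By Lemma~\ref{lem:key}, $\lambda$ is equivalent to $\mu_v$ on $O_v$. Let $s_v=d\lambda/d\mu_v$ on $O_v$ and $s_v=0$ elsewhere, and let
\[
S_k=\sup\{s_v:v\in Q,\ |v|\le k\}.
\]

We claim that $S_k$ is finite $\lambda$-almost everywhere. If not, there are $v_0\in Q$, a compact interval $J\subseteq O_{v_0}$, and $\eps>0$ such that the set $E$ of interior points of $J$ at which $S_k=\infty$ has $\mu_{v_0}(E)>\eps$. Take $\delta$ from Lemma~\ref{lem:key} for $v_0$, $J$, $K=\{v:|v|\le k\}$, and $\eps$. By the differentiation theorem, for $\lambda$-almost every $x\in E$, there is a $v\in K\cap Q$ such that all sufficiently small intervals $I$ around $x$ satisfy $I\subseteq J\cap O_v$ and $\mu_v(I)<\delta\lambda(I)/\lambda(J)$. By the covering theorem, countably many disjoint compact intervals of this kind cover $E$ up to a $\lambda$-null set, which is also $\mu_{v_0}$-null. Finitely many of them have total $\mu_{v_0}$-measure greater than $\eps$. Their crossing times under their own inputs add up to less than $\delta$, contradicting Lemma~\ref{lem:key}.

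Now choose $c_k>0$ with $\lambda\{S_k>c_k\}<2^{-k}$, and let
\[
\rho=1/\max\bigl(1,\ \sup_kS_k/c_k\bigr).
\]
By the claim and the Borel--Cantelli lemma, $\rho>0$ $\lambda$-almost everywhere. So the measure $m=\rho\lambda$ is equivalent to $\lambda$, and $dm/d\mu_v=\rho s_v\le c_k$ whenever $|v|\le k$. The map $x\mapsto m((-\infty,x])$ is an increasing homeomorphism from $\R$ onto a bounded open interval. Composing it with a smooth increasing diffeomorphism from that interval onto $\R$ gives the required change of scale.
\end{proof}

\subsection{Constructing the equation}

We now work in the scale of Lemma~\ref{lem:scale}. For $v\in Q$, let $g_v$ be $dx/d\mu_v$ on $P_v$, $-dx/d\mu_v$ on $D_v$, and $0$ elsewhere. We choose Borel versions that are nowhere zero on $O_v$ and are uniformly bounded on bounded sets of pairs $(x,v)$. Then $\mu_v(J)=\int_Jdx/|g_v|$ for $J\subseteq O_v$.

It follows that each orbit $z$ of $\varphi_v$ is locally Lipschitz and spends zero time in each null subset of $O_v$. Differentiating the crossing time shows that $\dot z=g_v(z)$ almost everywhere while $z$ is in $O_v$. This also holds outside $O_v$, where $z$ is at rest. A \emph{step input} is a piecewise-constant input with values in $Q$. The response $z$ to a step input $w$ thus satisfies $\dot z(t)=g_{w(t)}(z(t))$ for almost all $t$.

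For a ball $B$, let
\[
g^B=\sup_{v\in B\cap Q}g_v,\qquad g_B=\inf_{v\in B\cap Q}g_v,\qquad g^B_+=\max(g^B,0).
\]
We take $1/0=\infty$. The next lemma says that the extreme speeds can nearly be attained.

\begin{lemma}\label{lem:cross}
Let $J=[a,b]$, and let $B\subseteq K$ be balls.
\begin{enumerate}
\item[(a)] Suppose that $J\subseteq\bigcup_{v\in K}P_v$ and $\int_Jdx/g^B_+<\tau$. For each $\eps>0$, some step input with values in $K$ takes $a$ to $b$ in time less than $\tau$, and is outside $B$ for total time less than $\eps$.
\item[(b)] Suppose that $J\times B\subseteq D$ and $\int_Jdx/|g^B|>\tau$. Then $\Phi(b,w,\tau)>a$ for some step input $w$ with values in $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $P$ is open, the sets $P_v$ with $v\in K\cap Q$ cover $J$. Cut $J$ into finitely many compact intervals, each contained in one of these sets, and call the corresponding $v$ the default input for that interval. Each default input has $1/g_v$ integrable on its interval. So, given $\eta>0$, the default inputs cross any finite union of subintervals of $J$ of small enough total length in total time less than $\eta$.

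By the differentiation theorem, for almost every $x\in J$, there is a $v\in B\cap Q$ such that all sufficiently small intervals $I$ around $x$ satisfy $I\subseteq J\cap P_v$ and $\mu_v(I)<\int_I(1/g^B_++\eta)\,dx$. By the covering theorem, finitely many disjoint compact intervals of this kind cover all but an arbitrarily small part of $J$. Cross these with their own inputs, and the rest with the default inputs. The total time is less than $\int_Jdx/g^B_++\eta(b-a)+\eta$, of which less than $\eta$ is spent outside $B$. Now take $\eta$ small.

(b) On $J$, we have $1/|g^B|=\sup_{v\in B\cap Q}1/|g_v|$. By monotone convergence, there are $v_1,\dots,v_r\in B\cap Q$ with $\int_J\max_l(1/|g_{v_l}|)\,dx>\tau$. Approximate a maximizing index, as a function of $x$, in measure by a piecewise-constant index $l(x)$. Since each $1/|g_{v_l}|$ is integrable on $J$, we can ensure that $\int_Jdx/|g_{v_{l(x)}}(x)|>\tau$. Crossing each piece with its own input then takes total time greater than $\tau$.
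\end{proof}

A \emph{box} is a set $J\times B$, where $J$ is a compact interval with rational endpoints and $B$ is a ball with rational center and radius. Call it \emph{good} if either $J\times B\subseteq D$ and $\int_Jdx/|g^B|<\infty$, or $J\times B\subseteq P$ and $\int_Jdx/g_B<\infty$. A box contained in a good box is good.

\begin{lemma}\label{lem:box}
Every point of $P\cup D$ is in the interior of a good box.
\end{lemma}

\begin{proof}
By symmetry, it suffices to consider $(x,v)\in D$. Choose $J=[a,b]\subseteq D_v$ with rational $a<x<b$, and choose $\tau$ with $\varphi_v^\tau(b)<a$. For all sufficiently small balls $B$ containing $v$, we have $J\times B\subseteq D$ by compactness. For all sufficiently small such balls, we also have $\Phi(b,w,\tau)<a$ for every $B$-valued input $w$, by robustness. Lemma~\ref{lem:cross}(b) now gives $\int_Jdx/|g^B|\le\tau$.
\end{proof}

For a good box in $D$, the set of $x\in J$ with $g^B(x)=0$ is null. The same is true of $g_B$ for a good box in $P$. Let $N$ be the union of these countably many null sets. For $x\in N$ and all $v\in Q$, replace $g_v(x)$ by its sign. Nothing proved so far is affected. But now $g^B<0$ \emph{everywhere} on $J$ for each good box in $D$, and $g_B>0$ everywhere on $J$ for each good box in $P$. This is what prevents a solution from pausing at a value where the response does not pause.

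Let $\up g(x,u)=\inf_{B\ni u}g^B(x)$ and $\lo g(x,u)=\sup_{B\ni u}g_B(x)$, where it suffices to use rational balls. Define
\[
f(x,u)=\begin{cases}
g_u(x)&\text{if $u\in Q$,}\\
0&\text{if $u\notin Q$ and $(x,u)$ is resting,}\\
\up g(x,u)&\text{otherwise.}
\end{cases}
\]
This function is Borel and bounded on bounded sets. It is positive on $P$, negative on $D$, and zero elsewhere. For $u'\in B$, either $f(x,u')$ is between $g_B(x)$ and $g^B(x)$, or $(x,u')$ is resting. Since $P$ and $D$ are open, it follows that
\begin{equation}\label{eq:envelopes}
\begin{aligned}
\up f&=\up g<0\ \text{ on $D$},&\qquad \up f&=\max(\up g,0)\ \text{ off $D$},\\
\lo f&=\lo g>0\ \text{ on $P$},&\lo f&=\min(\lo g,0)\ \text{ off $P$}.
\end{aligned}
\end{equation}
These formulas are symmetric under reversing the order of $\R$. So in the next two lemmas it suffices to prove the upper bounds.

\subsection{The responses are exactly the solutions}

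\begin{lemma}\label{lem:sound}
Every response $y=\Phi(x,u,\cdot)$ is a solution of $\dot y=f(y,u)$.
\end{lemma}

\begin{proof}
Fix $T$, and choose step inputs $w_k$ that converge uniformly to $u$ on $[0,T]$. By Lemma~\ref{lem:basic}(c), their responses $z_k$ from $x$ converge uniformly to $y$ on $[0,T]$. The $z_k$ are therefore uniformly bounded, and so uniformly Lipschitz. Hence $y$ is Lipschitz on $[0,T]$.

Suppose that $u$ is continuous on $[s,t]\subseteq[0,T]$, with values in a ball $B$. For large $k$, $w_k$ also takes values in $B$ there. Let $q=1/\max(g^B,\eps)$, where $\eps>0$. By \eqref{eq:cov}, $\int_{z_k(s')}^{z_k(t')}q\,dx\le t'-s'$ whenever $s\le s'<t'\le t$. The same inequality holds for $y$ in the limit. Using \eqref{eq:cov} again, we get $q(y)\dot y\le1$, that is, $\dot y\le\max(g^B(y),\eps)$, almost everywhere on $[s,t]$. Letting $s$, $t$, $B$, and $\eps$ range over rational choices, we conclude that
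\[
\dot y\le\max(\up g(y,u),0)\quad\text{almost everywhere.}
\]

Suppose in addition that $J\times B\subseteq D$ is a good box and that $y([s,t])$ is in the interior of $J$. For large $k$, $z_k$ is decreasing on $[s,t]$, with $|\dot z_k|\ge|g^B(z_k)|$ almost everywhere. So $\int_{z_k(t')}^{z_k(s')}dx/|g^B|\ge t'-s'$. Since $1/|g^B|$ is integrable on $J$, this inequality also passes to the limit. As $y$ is nonincreasing on $[s,t]$, \eqref{eq:cov} gives $\dot y\le g^B(y)$ almost everywhere on $[s,t]$. By Lemma~\ref{lem:box}, ranging over rational choices again shows that $\dot y\le\up g(y,u)$ at almost all times when $(y,u)\in D$. By \eqref{eq:envelopes}, $\dot y\le\up f(y,u)$ almost everywhere.
\end{proof}

\begin{lemma}\label{lem:complete}
If $y$ is a solution on $[0,T]$ with input $u$, then $y(T)=\Phi(y(0),u,T)$.
\end{lemma}

\begin{proof}
We show that $y(T)\le\Phi(y(0),u,T)$. Changing $u$ at finitely many times affects neither the solutions nor, by robustness, the responses. So, splitting at the discontinuities of $u$ and using Lemma~\ref{lem:basic}(a), we can assume that $u$ is continuous on $[0,T]$. Fix a ball $K\supseteq u([0,T])$, and let $G=\bigcup_{v\in K}P_v$, an open set.

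If $s<t$, $u([s,t])\subseteq B$, and $y(s)<y(t)$, then
\begin{equation}\label{eq:time}
\int_{y(s)}^{y(t)}\frac{dx}{g^B_+}\le t-s.
\end{equation}
To see this, note that $\dot y\le\max(g^B(y),\eps)$ almost everywhere on $[s,t]$, apply \eqref{eq:cov}, and let $\eps\to0$. In particular, almost every point of $[y(s),y(t)]$ is in $P_v$ for some $v\in B$.

We first prove the inequality under the additional assumption
\begin{equation}\label{eq:H}
[y(s),y(t))\subseteq G\quad\text{whenever $s<t$ and $y(s)<y(t)$,}
\end{equation}
and then show that this assumption always holds.

\medskip\noindent\emph{Step 1: one interval.} Assume \eqref{eq:H}. Suppose that $s<t$, $u([s,t])\subseteq B\subseteq K$, $c<y(t)$, and $\eps>0$. We claim that $\Phi(y(s),w,t-s)>c$ for some piecewise-constant $K$-valued input $w$ that is outside $B$ for total time less than $\eps$.

First suppose that $y(s)<y(t)$. By increasing $c$, we can assume that $c>y(s)$ and that $c\in P_v$ for some $v\in B$. Since $g^B$ is locally bounded, \eqref{eq:time} gives $\int_{y(s)}^cdx/g^B_+<t-s$. By \eqref{eq:H} and Lemma~\ref{lem:cross}(a), a suitable input takes $y(s)$ to $c$ in time less than $t-s$. Use $v$ for the remaining time.

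Now suppose that $y(t)\le y(s)$. Choose $c'\in(c,y(t))$, and let $J=[c',y(s)]$. If some $(z,v)\in J\times B$ is not falling, then by the symmetric form of \eqref{eq:barrier}, the constant input $v$ keeps the response at or above $z>c$. Otherwise, $J\times B\subseteq D$. By \eqref{eq:envelopes}, $\dot y<0$ almost everywhere near each time in $[s,t]$ at which $y\in J$. So $y$ cannot cross any point of $J$ upwards during $[s,t]$. It therefore stays in $J$ and is decreasing, with $\dot y<0$ and $|\dot y|\ge|g^B(y)|$ almost everywhere. By \eqref{eq:cov}, $t-s\le\int_{y(t)}^{y(s)}dx/|g^B|$. Since $c'<y(t)$, we get $t-s<\int_Jdx/|g^B|$, and Lemma~\ref{lem:cross}(b) provides the input.

\medskip\noindent\emph{Step 2: joining the intervals.} Continue to assume \eqref{eq:H}. Given $k$, choose $0=t_0<\dots<t_r=T$ such that each $u([t_j,t_{j+1}])$ is in a ball $B_j\subseteq K$ of radius at most $1/k$. Let $c_r=y(T)-1/k$, and work backwards. Given $c_{j+1}<y(t_{j+1})$, Step 1 provides an input that takes $y(t_j)$ above $c_{j+1}$ in time $t_{j+1}-t_j$ and is outside $B_j$ for time less than $1/(rk)$. By continuity in the initial value, the same input takes some $c_j<y(t_j)$ above $c_{j+1}$. Concatenate these inputs, and continue with $u$ after time $T$, to get $w_k$. By Lemma~\ref{lem:basic}(a), $\Phi(y(0),w_k,T)>y(T)-1/k$. Since $w_k\to u$, robustness gives $\Phi(y(0),u,T)\ge y(T)$.

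\medskip\noindent\emph{Step 3: proving \eqref{eq:H}.} Suppose that $s<t$ and $z\in[y(s),y(t))\setminus G$. By \eqref{eq:time} with $B=K$, there is a $z_1\in(z,y(t))\cap G$. Let $z_0$ be the largest point below $z_1$ that is not in $G$. Then $z\le z_0<z_1$ and $(z_0,z_1]\subseteq G$. Let $s_1$ be the first time after $s$ at which $y=z_1$, and let $s_0$ be the last time before $s_1$ at which $y=z_0$.

For $s_0<r<s_1$, the restriction of $y$ to $[r,s_1]$ takes values in $(z_0,z_1]$, so it satisfies \eqref{eq:H}. By Step 2, $z_1\le\Phi(y(r),u^r,s_1-r)$. As $r$ decreases to $s_0$, we have $u^r\to u^{s_0}$. So Lemma~\ref{lem:basic}(c) gives
\[
z_1\le\Phi(z_0,u^{s_0},s_1-s_0).
\]
But $z_0\notin G$. By \eqref{eq:barrier}, no $K$-valued step input takes $z_0$ above $z_0$. By robustness, the right-hand side is thus at most $z_0$, a contradiction.
\end{proof}

\begin{restated}{Theorem~\ref{thm:main}}
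A continuous-time GSEM $M$ satisfies CT1--CT6 if and only if there are a rescaling $h$ and well-posed equations $\dot x_i=f_i(x_i,\xx_{-i})$, $i=1,\dots,n$, such that $M^h=M_f$. The equations can be chosen so that $\dot x_i=f_i(x_i,\xx_{-i})$ holds almost everywhere on each interval on which $X_i$ is free and $\xx_{-i}$ is constant.
\end{restated}

\begin{proof}
Solutions can be restricted, shifted in time, and concatenated. So the solution maps $\Phi_i$ of well-posed equations are robust mechanisms, and $M_f=M_\Phi$. By Lemma~\ref{lem:reduction}, $M_f$ satisfies CT1--CT6, as does each of its rescalings.

Conversely, suppose that $M$ satisfies CT1--CT6. By Lemma~\ref{lem:reduction}, $M=M_\Phi$ for robust mechanisms $\Phi_i$. For each $i$, let $h_i$ be the change of scale given by Lemma~\ref{lem:scale}. By Lemmas~\ref{lem:sound} and~\ref{lem:complete}, the responses of $X_i$ in this scale are exactly the solutions of an equation. That equation is therefore well posed. Its input is still expressed in the original scales of the other variables. However, the definitions of $\lo f$ and $\up f$, of inputs, and of convergence of inputs are all invariant under homeomorphisms of $\R^{n-1}$. So we can express the input in the scales $h_j$, $j\ne i$, to obtain a well-posed equation with right-hand side $f_i$. Then $M^h=M_f$.

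For the last statement, consider the function $f$ constructed above and a constant input $v$, not necessarily in $Q$. By Lemma~\ref{lem:box}, $1/|f(\cdot,v)|$ is locally integrable on $O_v$. For $x\in O_v$, the relation $t=\int_x^{y(t)}dz/f(z,v)$ defines, until $y$ leaves $O_v$, a locally Lipschitz function with $\dot y=f(y,v)$ almost everywhere. This function is a solution, so it is the response. Outside $O_v$, the response is at rest and $f(\cdot,v)=0$.
\end{proof}

\subsection{Classical equations}

\begin{restated}{Theorem~\ref{thm:classical}}
Suppose that $M$ satisfies CT1--CT6 and that each dynamical variable is steerable or inert. Then (a) some rescaling of $M$ has bounded distortion if and only if (b) some rescaling of $M$ is $M_f$, where each $f_i$ is continuous, and is Lipschitz in $x_i$ on each bounded set.
\end{restated}

\begin{proof}
That (b) implies (a) follows from Gr\"onwall's inequality, applied forwards and backwards in time. For the converse, we can again treat the variables separately. For an inert variable, take $f_i=0$. So let $\Phi$ be the mechanism of a steerable variable, in a scale in which it has bounded distortion.

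\medskip\noindent\emph{Step 1: local coordinates.} Let $J\subseteq O_v$ be a compact interval. If two subintervals of $J$ have equal $\mu_v$-measure, then some $\varphi_v^t$ with $t\le\mu_v(J)$ carries one onto the other, without leaving $J$. So their lengths agree up to a fixed factor $C$. Given a subinterval $I$, let $k=\lfloor\mu_v(J)/\mu_v(I)\rfloor$. Then $J$ contains $k$ nonoverlapping intervals of measure $\mu_v(I)$, and is covered by $k+1$ such subintervals. Hence $|I|/\mu_v(I)$ is within a factor $2C$ of $|J|/\mu_v(J)$. Thus, $\mu_v$ is comparable to length on $J$.

By steerability, each point is in the interior of a compact interval $J\subseteq P_p\cap D_q$, for some constant inputs $p$ and $q$. On $J$, use the coordinate in which $\mu_p$ is length. By the previous paragraph, distortion is still bounded for responses that stay in $J$. The input $p$ now moves points up at unit speed, and $q$ moves them down at a speed bounded away from $0$.

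In Steps 2--4, $J'$ is an arbitrary compact interval in the interior of $J$, $K$ is an arbitrary ball containing $p$ and $q$, $x\in J'$, $v\in K$, and $t>0$ is small. Constants depend only on $J$, $J'$, and $K$.

\medskip\noindent\emph{Step 2: $|\varphi_v^t(x)-x|=O(t)$.} By Lemma~\ref{lem:basic}(b) and compactness, there is a $t_0>0$ such that responses to $K$-valued inputs that start in $J'$ stay in the interior of $J$ until time $t_0$. The points $\varphi_v^{jt}(x)$, $0\le j\le\lfloor t_0/t\rfloor$, form a monotone sequence in $J$. By bounded distortion, each gap in the sequence is at least a constant times the first gap. So the first gap is $O(t)$.

\medskip\noindent\emph{Step 3: the difference quotients of $\varphi_v^t$ on $J'$ are $1+O(t)$.} Since $\varphi_v^t$ is bi-Lipschitz on $J'$, it suffices to show that $\alpha=(\varphi_v^t)'(x)$ is $1+O(t)$ wherever it exists.

First suppose that $\varphi_v^t(x)\le x$. Use $v$ for time $t$, and then $p$ for time $x-\varphi_v^t(x)=O(t)$. The resulting map $\psi$ fixes $x$ and has $\psi'(x)=\alpha$. Repeat this input $k=\lceil1/t\rceil$ times. The total time is bounded, and responses that start close enough to $x$ stay in $J$. By bounded distortion, $C^{-1}\le\alpha^k\le C$ for a constant $C$. Hence $\alpha=1+O(t)$.

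This case includes $v=q$. Applying it to an interval slightly larger than $J'$, we see that the difference quotients of $\varphi_q^s$ near $J'$ are $1+O(s)$. Now suppose that $\varphi_v^t(x)>x$. Use $v$ for time $t$, and then return to $x$ using $q$, which takes time $O(t)$. The resulting map $\psi$ fixes $x$, and for all $x'$ close enough to $x$, the quotient $(\psi(x')-x)/(x'-x)$ is $\alpha(1+O(t))$. For $x'$ close enough to $x$, the corresponding quotient for $\psi^k$ is a product of $k$ such terms, and it lies in $[C^{-1},C]$. Again $\alpha=1+O(t)$.

\medskip\noindent\emph{Step 4: the velocity exists.} Let $F_t(x,v)=(\varphi_v^t(x)-x)/t$. This function is continuous in $(x,v)$. By Steps 2 and 3, it is bounded and Lipschitz in $x$, uniformly for small $t$. For each positive integer $k$,
\[
F_t(x,v)=\frac1k\sum_{j<k}F_{t/k}\bigl(\varphi_v^{jt/k}(x),v\bigr).
\]
Applying Steps 2 and 3 to a slightly larger interval gives $|F_t-F_{t/k}|=O(t)$, uniformly in $k$. So $|F_t-F_{t'}|=O(t+t')$ if $t/t'$ is rational, and hence, by continuity, for all small $t$ and $t'$. Thus, $F_t$ converges uniformly on $J'\times K$ as $t\to0$. The limit $F$ is continuous on $\operatorname{int}J\times\R^d$, and is Lipschitz in $x$ on compact sets. While it is in the interior of $J$, each orbit $z$ of $\varphi_v$ has the continuous right derivative $F(z,v)$, so it is a classical solution of $\dot z=F(z,v)$.

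\medskip\noindent\emph{Step 5: one global scale.} Choose a locally finite cover of $\R$ by open intervals $U_j$, each contained in an interval $J$ as above, with associated input $p_j$, coordinate $\xi_j$, and velocity $F^{(j)}$. On $U_j\cap U_k$, the velocity $F^{(j)}(\cdot,p_k)$ is positive, since a zero of a Lipschitz velocity is a resting point. So $d\xi_k/d\xi_j=1/F^{(j)}(\cdot,p_k)$ is positive and locally Lipschitz.

Take a locally Lipschitz partition of unity $(\theta_j)$ subordinate to the cover. (By Step 1, it does not matter which of the coordinates we use for this.) A distribution function of the measure $\sum_j\theta_j\mu_{p_j}$ has a positive, locally Lipschitz derivative with respect to each $\xi_j$. Compose it with a smooth increasing diffeomorphism from its range onto $\R$, and call the result $h$. In the scale $h$, all orbits satisfy $\dot z=f(z,v)$, where $f=(dh/d\xi_j)F^{(j)}$ on $U_j$. This $f$ is continuous, and is Lipschitz in its first argument on bounded sets.

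Responses to step inputs therefore satisfy $y(t)=y(0)+\int_0^tf(y,u)$. By Lemma~\ref{lem:basic}(c), so do responses to all inputs. By the Lipschitz condition, there are no other solutions. We now conclude as in the proof of Theorem~\ref{thm:main}.
\end{proof}

\subsection{The remaining results}

\begin{restated}{Proposition~\ref{prop:continuous}}
If $f$ is continuous, then WP1 implies WP2.
\end{restated}

\begin{proof}
Suppose that $x_k\to x$ and $u_k\to u$, with corresponding solutions $y_k$ and $y$. Fix $T$. Let $\tau_k$ be the first time at which $|y_k-y|\ge1$, or $T$ if there is no earlier such time. The functions $y_k$, stopped at $\tau_k$, are uniformly bounded and uniformly Lipschitz. So every subsequence has a further subsequence along which they converge uniformly, $\tau_k\to\tau$, and $u_k\to u$ almost everywhere on $[0,T]$. By dominated convergence, the limit is a solution on $[0,\tau]$. By WP1, it equals $y$ there. So $|y_k(\tau_k)-y(\tau_k)|\to0$ along this subsequence. Hence $\tau_k=T$ eventually, and $y_k(T)\to y(T)$.
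\end{proof}

\begin{restated}{Theorem~\ref{thm:unique}}
Suppose that $f$ and $f'$ are systems of well-posed equations and $(M_f)^h=M_{f'}$. Then $h_i$ is locally absolutely continuous on the set of movable values of $X_i$, and $h_i^{-1}$ is locally absolutely continuous on the image of that set.
\end{restated}

\begin{proof}
A movable value is in the interior of a compact interval $J\subseteq O_v$, for some $v$. Let $y$ be the orbit that crosses $J$ under $v$ in $M_f$. Suppose that $\dot y(t)=0$ at a time during the crossing at which \eqref{eq:solution} holds. Then the constant function with value $y(t)$ is a solution with input $v$, contradicting WP1. So $y$ is strictly monotone and Lipschitz, with $\dot y\ne0$ almost everywhere. By \eqref{eq:cov}, $y^{-1}$ takes null sets to null sets; being continuous and monotone, it is absolutely continuous. The function $h_i\circ y$ is a response in $M_{f'}$, so it is Lipschitz. Hence $h_i=(h_i\circ y)\circ y^{-1}$ is absolutely continuous on $J$. The argument for $h_i^{-1}$ is symmetric.
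\end{proof}

\begin{restated}{Theorem~\ref{thm:wild}}
There is a flow on $\R^4$ such that no homeomorphism of $\R^4$ carries its forward trajectories to outcomes of the empty intervention in a GSEM satisfying CT1--CT6.
\end{restated}

\begin{proof}
We use two results from topology. There is an arc $\gamma\subseteq\R^3$ whose complement is not simply connected [Fox and Artin 1948]. For every arc $\gamma\subseteq\R^3$, if $\R^3/\gamma$ is the space obtained by collapsing $\gamma$ to a point, then $(\R^3/\gamma)\times\R$ is homeomorphic to $\R^4$ [Andrews and Curtis 1962]. Translation in the second factor thus gives a flow on $\R^4$. One of its orbits, $\{\gamma\}\times\R$, is a closed set whose complement $(\R^3\setminus\gamma)\times\R$ is not simply connected.

Suppose that the theorem fails for this flow. By Theorem~\ref{thm:main}, some homeomorphism of $\R^4$ carries this orbit to a closed set $L$ that is a countable union of Lipschitz arcs. Each loop in $\R^4\setminus L$ is homotopic there to a polygon $\Gamma$. The set
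\[
\{a+s(b-a):a\in\Gamma,\ b\in L,\ s\ge1\}
\]
is a countable union of Lipschitz images of subsets of $\R^3$, so it is null in $\R^4$. Choose a point $z$ outside it. No segment from a point of $\Gamma$ to $z$ meets $L$, so $\Gamma$ can be contracted in $\R^4\setminus L$. Thus, every loop in $\R^4\setminus L$ is contractible, a contradiction.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Andrews, J. J. and M. L. Curtis (1962). $n$-space modulo an arc. \emph{Annals of Mathematics} 75, 1--7.
\item Binding, P. (1979). The differential equation $\dot x=f\circ x$. \emph{Journal of Differential Equations} 31, 183--199.
\item Blom, T., S. Bongers, and J. M. Mooij (2019). Beyond structural causal models: causal constraints models. In \emph{Proc.\ UAI}.
\item Boeken, P. and J. M. Mooij (2026). Causal graphs, Markov properties and do-calculus for stochastic differential equations. arXiv:2607.12140.
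\item Bressan, A., M. Mazzola, and K. T. Nguyen (2020). Markovian solutions to discontinuous ODEs. arXiv:2009.05594.
\item \v{C}elikovsk\'y, S. (1995). Topological equivalence and topological linearization of controlled dynamical systems. \emph{Kybernetika} 31, 141--150.
\item Chewning, W. C. (1974). A dynamical system on $E^4$ neither isomorphic nor equivalent to a differential system. \emph{Bulletin of the American Mathematical Society} 80, 150--153.
\item Filippov, A. F. (1988). \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer.
\item Fox, R. H. and E. Artin (1948). Some wild cells and spheres in three-dimensional space. \emph{Annals of Mathematics} 49, 979--990.
\item Galles, D. and J. Pearl (1998). An axiomatic characterization of causal counterfactuals. \emph{Foundations of Science} 3, 151--182.
\item Halpern, J. Y. (2000). Axiomatizing causal reasoning. \emph{Journal of Artificial Intelligence Research} 12, 317--337.
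\item Halpern, J. Y. and S. Peters (2022). Reasoning about causal models with infinitely many variables. In \emph{Proc.\ AAAI}. arXiv:2112.11362.
\item Ibeling, D. and T. Icard (2019). On open-universe causal reasoning. In \emph{Proc.\ UAI}.
\item Kalman, R. E., P. L. Falb, and M. A. Arbib (1969). \emph{Topics in Mathematical System Theory}. McGraw-Hill.
\item Montgomery, D. and L. Zippin (1955). \emph{Topological Transformation Groups}. Interscience.
\item Mooij, J. M., D. Janzing, and B. Sch\"olkopf (2013). From ordinary differential equations to structural causal models: the deterministic case. In \emph{Proc.\ UAI}.
\item Peters, S. and J. Y. Halpern (2021). Causal modeling with infinitely many variables. arXiv:2112.09171.
\item Rubenstein, P. K., S. Bongers, B. Sch\"olkopf, and J. M. Mooij (2018). From deterministic ODEs to dynamic structural causal models. In \emph{Proc.\ UAI}. arXiv:1608.08028.
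\item Serrin, J. and D. E. Varberg (1969). A general chain rule for derivatives and the change of variables formula for the Lebesgue integral. \emph{American Mathematical Monthly} 76, 514--520.
\end{list}

\end{document}
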